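\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\xave}{x_{\textup{ave}}}
\newcommand{\kin}{k_{\textup{in}}}
\newcommand{\kout}{k_{\textup{out}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short convergence proof for zooming average consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof that the {\em zooming-in/zooming-out} algorithm of Carli, Fagnani, Frasca and Zampieri reaches average consensus exponentially fast, when the zooming-in factor exceeds the second singular value of the consensus matrix and the number of levels and the initial range are large enough. The proof is an induction on one inequality, and it lowers both of the original thresholds. The original theorem is phrased with the essential spectral radius, which its proof identifies with that singular value. This is correct for normal matrices, and an example shows that without the identification the statement is false.
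\end{abstract}

\section{Introduction}
Agents which exchange symbols from a finite alphabet can still compute the average of their data to any precision. Each agent quantizes the difference between its state and the estimate held by its neighbors, and shrinks the range of its quantizer as long as that difference fits in it. Carli, Fagnani, Frasca and Zampieri \cite[Theorem~2]{CFFZ} gave explicit conditions on the parameters for this scheme to converge exponentially. The difficulty is a circular dependence: the quantizers stay in range if the agents nearly agree, and the agents approach agreement if the quantizers stay in range.

In this note we remove the disagreement from the circle. The input of the quantizers obeys a contracting recursion of its own, driven only by the last two estimation errors. Hence the statement that the input is in range can be proved by induction with no companion estimate, and consensus is read off at the end.

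One point in the statement of \cite{CFFZ} needs care. It is written in terms of the essential spectral radius $\rho$ of the consensus matrix, whereas its proof uses $\rho$ as the norm $\sigma$ of that matrix on vectors with zero average. The two agree for normal matrices. We prove the theorem, with better constants, for every doubly stochastic matrix with $\sigma<1$, in terms of $\sigma$. We also show that the reading in terms of $\rho$ can fail when $\rho<\sigma$, so that no proof can cover it.

\subsection{Related works}
Zooming quantizers go back to Brockett and Liberzon \cite{BL}. The algorithm studied here, and the plan of showing that no agent ever zooms out, are taken from \cite{CFFZ}, which is the closest work. The scheme is also treated in \cite{CBZ}, and a variant in \cite{BZ}. Ranges which shrink on a prescribed schedule are used in \cite{LFXZ,TKPF} for consensus, and in \cite{MSL,MSLee} for general linearly convergent algorithms.

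The analyses known to us reach the quantizer input through the distance of the state from its limit. A bound on that distance is carried through the induction \cite{CFFZ,MSL}, or the distance is expanded as a sum over all past errors \cite{LFXZ,TKPF}, or it is combined with the estimation error in a Lyapunov function \cite{ZYX}. This is the step which we avoid. We do so by comparing two consecutive updates, a device familiar from distributed optimization \cite{SLWY}. No result from these papers is used below.

\subsection{Outline}
Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:algo} contains the algorithm, the theorem and its whole proof. Section~\ref{sec:nonnormal}, which that proof does not need, deals with the difference between $\rho$ and $\sigma$. Section~\ref{sec:outro} concludes.

\section{Average consensus}\label{sec:problem}
Consider $N$ agents on a directed graph, and a doubly stochastic matrix $P=I+K$ whose nonzero off-diagonal entries correspond to edges. Agent $j$ has a state $x_j(t)\in\R$, of which it shares an estimate $\hat x_j(t)$ with its neighbors. The states evolve by
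\begin{equation}\label{eq:system}
x(t+1)=x(t)+K\hat x(t),\qquad t\ge0 .
\end{equation}
Let $\1$ be the vector of ones, $J=\1\1^{\top}/N$, and $\xave$ the average of the entries of $x(0)$. We have $JK=KJ=0$, and so $Jx(t)=\xave\1$ at all times.

Denote by $\|\cdot\|$ the Euclidean norm and the induced matrix norm, and put
\[
\sigma=\|P-J\|,\qquad \rho=\text{spectral radius of }P-J .
\]
These are the second singular value and the essential spectral radius of $P$. They are equal if $P$ is normal, for instance symmetric or circulant. For $v\in\R^N$ and $z=v-Jv$ we have $Kv=(P-J)z-z$. Thus, when $\sigma<1$,
\begin{equation}\label{eq:K}
(1-\sigma)\|v-Jv\|\le\|Kv\|\le2\|v\| .
\end{equation}

\section{Zooming strategy and its convergence}\label{sec:algo}
We recall the scheme of \cite{CFFZ}. Its parameters are an integer $m\ge1$, two factors $0<\kin<1<\kout$, and an initial range $l_0>0$. Divide $[-1,1]$ into $m$ equal intervals. The quantizer $q$ sends a point of $[-1,1]$ to the midpoint of an interval containing it, and any other point to its sign. In particular,
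\begin{equation}\label{eq:q}
|y|\le1\quad\Longrightarrow\quad |q(y)|<1\quad\text{and}\quad|y-q(y)|\le 1/m .
\end{equation}
Starting from $\hat x_j(0)=0$ and $l_j(1)=l_0$, agent $j$ computes for $t\ge1$
\begin{align*}
s_j(t)&=q\left(\frac{x_j(t)-\hat x_j(t-1)}{l_j(t)}\right),\\
\hat x_j(t)&=\hat x_j(t-1)+l_j(t)s_j(t),\\
l_j(t+1)&=\begin{cases}
\kin\, l_j(t)&\text{if }|s_j(t)|<1\quad\text{(zooming in)},\\
\kout\, l_j(t)&\text{if }|s_j(t)|=1\quad\text{(zooming out)}.
\end{cases}
\end{align*}
Only the symbol $s_j(t)$ is transmitted.

\begin{theorem}[Convergence]\label{th:main}
Let $\sigma<\kin<1$, and let
\begin{equation}\label{eq:hyp}
m\ge\frac{(1+3\kin)\sqrt N}{\kin(\kin-\sigma)},
\qquad
l_0\ge\frac{(1+\sigma)\|x(0)\|}{\kin-3\sqrt N/m}.
\end{equation}
Then, whatever $\kout$ is, both $\|x(t)-\xave\1\|$ and $\|\hat x(t)-\xave\1\|$ are $O(\kin^t)$.
\end{theorem}

\begin{proof}
Let $w(t)=x(t)-\hat x(t-1)$ be the quantizer input and $e(t)=x(t)-\hat x(t)$ the estimation error. For $t\ge1$, the system \eqref{eq:system} reads
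\begin{equation}\label{eq:w}
w(t)=e(t-1)+K\hat x(t-1).
\end{equation}
Subtract this from the same equation at time $t+1$. Since $\hat x(t)-\hat x(t-1)=w(t)-e(t)$, we get
\[
w(t+1)=Pw(t)-e(t-1)+(I-K)e(t).
\]
By \eqref{eq:w} we have $Jw(t)=Je(t-1)$, so the first two terms on the right equal $(P-J)w(t)-(I-J)e(t-1)$. Hence
\begin{equation}\label{eq:key}
\|w(t+1)\|\le\sigma\|w(t)\|+\|e(t-1)\|+3\|e(t)\| .
\end{equation}

Put $\delta=\sqrt N/m$ and $\lambda_t=\kin^{t-1}l_0$. We show by induction that
\begin{equation}\label{eq:claim}
\|w(t)\|\le\lambda_t\qquad\text{for all }t\ge1 .
\end{equation}
At the start $w(1)=e(0)=x(0)$, and \eqref{eq:hyp} gives $0<\kin-3\delta<1$ and then $\|x(0)\|\le l_0$. Assume \eqref{eq:claim} up to time $t$. Applying \eqref{eq:q} at the times $\tau=1,\dots,t$ in turn, we see that every agent has range $\lambda_\tau$ and zooms in, and that $\|e(\tau)\|\le\delta\lambda_\tau$. So \eqref{eq:key} yields
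\[
\|w(t+1)\|\le
\begin{cases}
(1+\sigma)\|x(0)\|+3\delta l_0&\text{if }t=1,\\
(\sigma+\delta/\kin+3\delta)\,\lambda_t&\text{if }t\ge2 .
\end{cases}
\]
The conditions on $l_0$ and on $m$ say exactly that the first and the second bound, respectively, are at most $\kin\lambda_t=\lambda_{t+1}$. This proves \eqref{eq:claim}.

Thus $w(t)$ and $e(t)$ are $O(\kin^t)$, and by \eqref{eq:w} so is $Kx(t)=w(t+1)-(I-K)e(t)$. By \eqref{eq:K} the same holds for $x(t)-Jx(t)=x(t)-\xave\1$, and subtracting $e(t)$ gives it for $\hat x(t)-\xave\1$.
\end{proof}

\begin{remark}[The original statement]
The hypotheses of \cite[Theorem~2]{CFFZ} are
\begin{equation}\label{eq:orig}
\rho<\kin<1,\qquad
m\ge\frac{(4+3\kin)\sqrt N}{\kin(\kin-\rho)},\qquad
l_0>\frac{2(\rho+2)\|x(0)\|}{\kin-3\sqrt N/m},
\end{equation}
and its conclusion is that of Theorem~\ref{th:main}. Its proof invokes the equality $\|I+K\|=\rho$, which it applies to vectors with zero average; that is, it takes $\sigma=\rho$. Under this equality \eqref{eq:orig} implies \eqref{eq:hyp}. The factor $4+3\kin$ is lowered to $1+3\kin$, and $2(\rho+2)$ to $1+\rho$.
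\end{remark}

\begin{remark}[What is saved]
The induction in \cite{CFFZ} carries two bounds, one on the quantizer input and one on the disagreement $Kx(t)$. It checks each of them in three cases, and ends with a system of four conditions. That argument can be streamlined by keeping $x(t)$ in a ball of radius $c\lambda_t$ around $\xave\1$, in the manner of \cite{MSL}. One must then still prove that the state stays in the ball, prove that the input stays in range, and choose $c$ to reconcile the two. The induction above has only the bound \eqref{eq:claim} and no constant to choose, and its two cases are the two hypotheses themselves.
\end{remark}

\section{Non-normal matrices}\label{sec:nonnormal}
When $\rho<\sigma$, a quantization error may survive for several steps while the range shrinks, and so force the agents to zoom out. The next example makes this happen forever.

\begin{proposition}[Divergence]\label{prop:div}
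There are a positive, non-normal, doubly stochastic $3\times3$ matrix $P$, an initial state, and parameters $m,\kin,\kout,l_0$ satisfying \eqref{eq:orig}, for which $x(t)$ is unbounded.
\end{proposition}

\begin{proof}
The vectors $\1$, $a=(1,2,-3)^\top$ and $b=(5,-4,-1)^\top$ are pairwise orthogonal. Therefore
\[
P=J+\frac{ab^\top}{60}=\frac1{60}
\begin{pmatrix}25&16&19\\30&12&18\\5&32&23\end{pmatrix}
\]
satisfies $(P-J)^2=0$, so that $\rho=0<\sigma$. Put $g=a/30$, and let $v=(1,1,-1)^\top$ be its vector of signs. From $Pg=0$ and $Pv=\1/3+g$ we get
\[
Kg=-g,\qquad Kv+K^2v=-g .
\]
Also $\|Ky\|_\infty\le2\|y\|_\infty$ for every $y$. Fix an integer $n\ge2000$, and take
\[
\kin=1/n,\qquad \kout=n^4,\qquad m=l_0=8n^2,\qquad x(0)=v/n .
\]
The thresholds for $m$ and $l_0$ in \eqref{eq:orig} are below $7n^2$ and $7$, so \eqref{eq:orig} holds.

Say that a time $t$ {\em has scale $h>0$} if all the ranges $l_j(t)$ equal $mh$, the entries of $x(t)$ and $\hat x(t-1)$ have modulus at most $h/n$, and the vector of signs of $w(t)$ is $v$. Time $1$ has scale $1$. We claim that if $t$ has scale $h$, then $t+4$ has scale $nh$. Since the dynamics commutes with a common rescaling of states, estimates and ranges, we may take $h=1$.

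The evolution is given in the following table, where $y\,[c]$ stands for a vector within $c/n$ of $y$ in the maximum norm.
\[
\begin{array}{c|c|c|c|c|c}
\tau&l_j(\tau)&x(\tau)&w(\tau)&\hat x(\tau)&\text{all agents zoom}\\ \hline
t&8n^2&0\,[1]&0\,[2]&v\,[1]&\text{in}\\
t+1&8n&Kv\,[3]&(Kv-v)\,[4]&Kv\,[4]&\text{in}\\
t+2&8&-g\,[11]&K^2v\,[15]&-g\,[12]&\text{in}\\
t+3&8/n&0\,[35]&g\,[47]&-g\,[20]&\text{out}\\
t+4&8n^3&g\,[75]&2g\,[95]&&
\end{array}
\]
In each row after the first, the values of $l_j$, $x$ and $w$ follow from the preceding row by the zooming rule, by \eqref{eq:system}, and by the definition of $w$. The last two columns are justified as follows.
\begin{description}
\item[$\tau=t$.] The range is the even number $m$, so inputs in $(0,2)$ are rounded to $1$ and inputs in $(-2,0)$ to $-1$. Hence $\hat x(t)=\hat x(t-1)+v$.
\item[$\tau=t+1,\ t+2$.] Here $\|w(\tau)\|_\infty\le4+15/n<8$. The input is in range, and $\|e(\tau)\|_\infty\le l_j(\tau)/m\le1/n$.
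\item[$\tau=t+3$.] The entries of $w(\tau)$ have signs $v$ and modulus at least $1/30-47/n>8/n$. All quantizers saturate, and $\hat x(t+3)=\hat x(t+2)+8v/n$.
\end{description}
Finally, $w(t+4)$ has signs $v$ because $95/n<2/30$, and the entries of $x(t+4)$ and $\hat x(t+3)$ have modulus at most $1$. This proves the claim.

It follows that time $4i+1$ has scale $n^i$ for every $i\ge0$. The third row then gives $\|x(4i+3)\|_\infty\ge n^i(1/10-11/n)\to\infty$.
\end{proof}

Every rate above $\rho$ can nevertheless be attained, if the thresholds are allowed to depend on $P$.

\begin{corollary}[General matrices]
Let $P$ be doubly stochastic and $\rho<r<\kin<1$. There is a constant $C$, depending only on $P$ and $r$, such that the conclusion of Theorem~\ref{th:main} holds whenever
\[
m\ge\frac{(1+3\kin)C\sqrt N}{\kin(\kin-r)},
\qquad
l_0\ge\frac{(1+r)C\|x(0)\|}{\kin-3C\sqrt N/m}.
\]
\end{corollary}

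\begin{proof}
Define $\|v\|_*=\|Jv\|+\sup_{i\ge0}r^{-i}\|(P-J)^i(v-Jv)\|$. As $\rho<r$, this is a finite norm, and $\|v\|\le\|v\|_*\le C\|v\|$ for some $C$. By construction,
\[
\|P-J\|_*\le r,\qquad\|I-J\|_*\le1,\qquad
\|v\|_\infty\le\|v\|_*\le C\sqrt N\|v\|_\infty .
\]
The proofs of \eqref{eq:K} and of Theorem~\ref{th:main} use no other property of the norm. They therefore apply to $\|\cdot\|_*$, with $r$ in place of $\sigma$ and $\delta=C\sqrt N/m$.
\end{proof}

\section{Conclusions}\label{sec:outro}
For $\sigma<\kin<1$ and under the thresholds \eqref{eq:hyp}, the convergence of the zooming algorithm comes down to the inequality \eqref{eq:key}, which involves only the input and the error of the quantizers. Like the original proof, ours concerns trajectories on which no agent zooms out. The simulations of \cite{CFFZ} suggest convergence well beyond that regime. Inequality \eqref{eq:key} holds on every trajectory and may be of use there, although Proposition~\ref{prop:div} shows that some restriction on the matrix or on the parameters will be needed.

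\end{document}
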